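# A Tangent Kernel with Memory for Axis-Aligned Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Neural Tangent Kernel* (NTK) of $M$ axis-aligned soft trees has a closed-form limit at initialization, but its Gram matrix can be singular on tabular data. We determine what the limit then says about training. If the splits are kept axis-aligned, kernel regression is accurate forever. If they are axis-aligned only at initialization, predictions on the time scale $\sqrt M$ follow a deterministic *kernel with memory*, whose value at lag zero is the known NTK. This description holds until time $\sqrt{M\log M}/(2\kappa)$, where $\kappa$ is explicit. The threshold, including its constant, is sharp for every architecture, every singular design, and almost all labels. For stumps learning the majority of three bits, the prediction at almost every test point grows to $M^{1/8-\varepsilon}$, even though the empirical kernel and all training outputs still converge to their NTK limits.

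## 1. Introduction

Splitting on one feature at a time is regarded as a major reason for the success of tree ensembles on tabular data (Grinsztajn et al., 2022). *Soft trees* (Kontschieder et al., 2015) make splits differentiable, which opens them to NTK analysis (Jacot et al., 2018). Kanoh & Sugiyama (2024) computed the limiting NTK at initialization for trees that are always axis-aligned (AAA) and for trees that are axis-aligned only at initialization (AAI).

The known ways of passing from such a limit to the whole training trajectory need a positive definite Gram matrix (Lee et al., 2019; Kanoh & Sugiyama, 2022; 2023) or a Jacobian of locally constant rank (Chizat et al., 2019). Kanoh & Sugiyama (2024, Appendix F) report rank deficiency on three benchmark datasets and list it as a limitation. Without a conditioning assumption, the tight general bound of Boix-Adserà & Littwin (2023) covers training outputs for times $o(\sqrt M)$. Those authors ask what happens afterward.

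In this paper, we answer that question for axis-aligned trees. We make the following contributions:

- **The range of the NTK.** We identify the range of the Gram matrix on every dataset (Proposition 3.1). Standard arguments then show that singularity is harmless under AAA (Proposition 3.2).

- **A kernel with memory.** For AAI, we extend the NTK to a one-parameter family of kernels. A Volterra equation built from this family describes the predictions, uniformly over bounded sets of inputs (Theorem 3.1).

- **The exact lifetime.** The description ends at time $(1+o(1))\sqrt{M\log M}/(2\kappa)$, when the loss falls below that of every NTK predictor (Theorem 3.2 and Proposition 3.3).

- **Divergent predictions under a convergent kernel.** We compute the exact polynomial growth of test predictions in a basic example (Proposition 4.1).

Several ingredients have precedents. The square-root time scale appears in Geiger et al. (2020), second-order expansions of wide networks in Bai & Lee (2020), and Volterra equations for mean-field fluctuations in Chen et al. (2020). Escape from a saddle is well studied for small initialization (Saxe et al., 2014; Rawal & DeWeese, 2026). Here the threshold is set by a vanishing fraction of trees whose leaf values lie in the Gaussian tail.

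## 2. Preliminaries

We recall the model and its limiting kernel.

### 2.1. Soft Tree Ensembles

Fix distinct inputs $X=(\boldsymbol x_1,\dots,\boldsymbol x_N)$ in $\mathbb R^F$, labels $y\in\mathbb R^N$, and a closed ball $\mathcal X$ containing the inputs. Fix $\alpha,\beta>0$ and let $\sigma(p)=\frac12+\frac12\operatorname{erf}(\alpha p)$.

An *architecture* is a finite binary tree of depth at least one, with a feature $k_n$ assigned to each splitting node $n$. Nodes on different paths may share a split, as in oblivious trees, and then count as one node. The tree computes

$$
\phi(\boldsymbol x;\theta)=\sum_{\ell}\pi_\ell\prod_{n\in\operatorname{path}(\ell)}\sigma\big(\pm p_n(\boldsymbol x)\big),\qquad
p_n(\boldsymbol x)=w_nx_{k_n}+\beta b_n+\sum_{j\ne k_n}u_{n,j}x_j,
$$

where the sign is the direction of the path to leaf $\ell$ at $n$. We write $\theta=(a,u)$ with $a=(w,b,\boldsymbol\pi)$. Initially $a$ is standard Gaussian and $u=0$. AAA trains only $a$, whereas AAI trains both $a$ and $u$.

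The $M$ trees are initialized independently. Their architectures are drawn from a finite family, each member with positive probability, so a single common architecture is a special case. With the initial output subtracted, the ensemble is

$$
f_t(\boldsymbol x)=M^{-1/2}\sum_{m=1}^M\big[\phi(\boldsymbol x;\theta_m(t))-\phi(\boldsymbol x;\theta_m(0))\big].
$$

It is trained by unit-rate gradient flow on $L=\frac12|r|^2$, where $r=y-f_t(X)$. All limits are as $M\to\infty$.

### 2.2. Neural Tangent Kernels

The empirical NTK is $\widehat\Theta_t(\boldsymbol x,\boldsymbol x')=M^{-1}\sum_m\nabla\phi(\boldsymbol x;\theta_m(t))\cdot\nabla\phi(\boldsymbol x';\theta_m(t))$, with gradients in the trained parameters.

**Theorem 2.1** (Kanoh & Sugiyama (2024), Theorem 3.1)**.** *For a single architecture and fixed inputs, $\widehat\Theta_0(\boldsymbol x,\boldsymbol x')$ converges in probability to its mean*

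$$
\Theta(\boldsymbol x,\boldsymbol x')=\sum_\ell\Big[\sum_{n\in\operatorname{path}(\ell)}\Sigma_{k_n}\dot{\mathcal T}_{k_n}\prod_{n'\in\operatorname{path}(\ell)\setminus\{n\}}\mathcal T_{k_{n'}}+\prod_{n\in\operatorname{path}(\ell)}\mathcal T_{k_n}\Big].
$$

*Here $\Sigma_k=x_kx_k'+\beta^2$ under AAA and $\Sigma_k=\boldsymbol x\cdot\boldsymbol x'+\beta^2$ under AAI. With $A=2\alpha^2(x_kx_k'+\beta^2)$ and $B=(1+2\alpha^2(x_k^2+\beta^2))(1+2\alpha^2(x_k'^2+\beta^2))$,*

$$
\mathcal T_k=\frac14+\frac1{2\pi}\arcsin\frac A{\sqrt B},\qquad \dot{\mathcal T}_k=\frac{\alpha^2}{\pi\sqrt{B-A^2}}.
$$

For a family of architectures, $\Theta$ is the corresponding average. Put $H=\Theta(X,X)$ and $\widehat H_t=\widehat\Theta_t(X,X)$. With $H^+$ the pseudoinverse, the NTK predictor is

$$
f_t^{\rm NTK}(\boldsymbol x)=\Theta(\boldsymbol x,X)H^+(I-e^{-tH})y.
$$

## 3. The Theory of Training with a Singular NTK

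We describe the singularity (Section 3.1), derive the limiting dynamics (Section 3.2), and find the time at which they end (Section 3.3). The proofs are in Appendices A–E.

### 3.1. Setup on Singular Kernels

Identify $\mathbb R^N$ with the functions on the training inputs. Let $\mathcal F_S$ consist of those that depend only on the features in $S$. Let $V_k$ be the span of all products $qh$, where $q$ is a polynomial of degree at most $k$, $h\in\mathcal F_S$, and $S$ is the feature set of a path in some architecture. For $\rho\in\mathbb R^N$, define

$$
g_\rho(\theta)=\sum_i\rho_i\phi(\boldsymbol x_i;\theta),\qquad Q_\rho(a)=\nabla_u^2g_\rho(a,0),\qquad \kappa(\rho)=\sup\lambda_{\max}(Q_\rho(a)).
$$

The supremum is over architectures, all $w,b$, and unit vectors $\boldsymbol\pi$. Since $Q_\rho$ is linear in $\boldsymbol\pi$, the function $\kappa$ is a seminorm and $\|Q_\rho(a)\|\le\kappa(\rho)|\boldsymbol\pi|$.

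**Proposition 3.1.** *The range of $H$ is $V_0$ under AAA and $V_1$ under AAI. For $\rho\perp V_1$, we have $\kappa(\rho)=0$ if and only if $\rho\perp V_2$. If $V_1\ne\mathbb R^N$, then $V_2\ne V_1$.*

**Proposition 3.2.** *On every dataset, for $0\le T\le M$,*

$$
\sup_{t\le T}\ \sup_{\mathcal X\times\mathcal X}|\widehat\Theta_t-\Theta|=O_P\big(\sqrt{(1+T)/M}\big).
$$

*Under AAA, and under AAI with invertible $H$, both $\widehat\Theta_t-\Theta$ and $f_t-f_t^{\rm NTK}$ are $O_P(M^{-1/2})$, uniformly over all $t\ge0$ and all inputs in $\mathcal X$.*

From now on we treat the remaining case, AAI with singular $H$. Put $V=V_1$ and $Z=V^\perp$. Let $z$ be the projection of $y$ onto $Z$, and let $\kappa=\kappa(z)$. No predictor of the form $\Theta(\cdot,X)\nu$ has loss below $|z|^2/2$. By Proposition 3.1, $\kappa>0$ for all $y$ outside a proper subspace.

### 3.2. The Kernel with Memory

For a lag $s\ge0$, define

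$$
\Theta^{[s]}(\boldsymbol x,\boldsymbol x')=\mathbb E\Big[\nabla_a\phi(\boldsymbol x)\cdot\nabla_a\phi(\boldsymbol x')+\nabla_u\phi(\boldsymbol x)^\top e^{sQ_z(a)}\nabla_u\phi(\boldsymbol x')\Big],
$$

where the expectation is over one initial tree. Then $\Theta^{[0]}$ is the AAI kernel of Theorem 2.1. Write $\dot\Theta^{[s]}=\partial_s\Theta^{[s]}$. The matrices $\dot\Theta^{[s]}(X,X)$ have range in $V$, so the linear Volterra equation

$$
H\nu(s)+\int_0^s\dot\Theta^{[s-v]}(X,X)\nu(v)\,dv=y-z\tag{1}
$$

has a unique smooth solution in $V$. Define the *drift*

$$
D_s(\boldsymbol x)=\Theta(\boldsymbol x,X)\big(\nu(s)-\nu(0)\big)+\int_0^s\dot\Theta^{[s-v]}(\boldsymbol x,X)\nu(v)\,dv.\tag{2}
$$

It is deterministic, does not depend on $M$, and vanishes on the training inputs.

**Theorem 3.1.** *Suppose $\kappa>0$, and put*

$$
t_*=\frac{\sqrt{M\log M}}{2\kappa}.
$$

*For each $\varepsilon\in(0,1)$ there is $c>0$ such that, with probability tending to one, for all $t\le(1-\varepsilon)t_*$ and $s=t/\sqrt M$,*

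$$
|f_t(X)-f_t^{\rm NTK}(X)|\le M^{-c},\qquad
\sup_{\mathcal X}|f_t-f_t^{\rm NTK}-D_s|\le M^{-c}e^{\kappa^2s^2/2}.
$$

*Moreover, $\sup_{\mathcal X}|D_s|\le Ce^{\kappa^2s^2/2+Cs}$ for a constant $C$.*

In particular, $f_{s\sqrt M}\to f_\infty^{\rm NTK}+D_s$ for each fixed $s>0$.

### 3.3. The Exact Lifetime

Call $y$ *regular* if $\kappa>0$ and, for every $\varepsilon>0$, an initial tree has the following two properties simultaneously with positive probability:

1. The largest eigenvalue of $Q_z(a)$ exceeds $(1-\varepsilon)\kappa|\boldsymbol\pi|$.
2. Its eigenspace is not orthogonal to $\nabla_ug_{H^+y}(a,0)$.

Some such condition is necessary. If $y\in Z$, the initial gradient vanishes and nothing moves.

**Theorem 3.2.** *For regular $y$ there is $\delta_0>0$ such that, for every $\varepsilon>0$, with probability tending to one,*

$$
L(t)\le\tfrac12|z|^2-\delta_0\qquad\text{for all }t\ge(1+\varepsilon)t_*.
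$$

*If $\operatorname{rank}H=N-1$, then $L((1+\varepsilon)t_*)\to0$ in probability.*

**Proposition 3.3.** *For every family of architectures and every $X$ with singular $H$, Lebesgue-almost every $y$ is regular.*

The constant has a simple informal explanation. Fitting $y-z$ moves each $u_m$ by about $M^{-1/2}$. The remaining residual $z$ amplifies this displacement by up to $e^{\kappa|\boldsymbol\pi_m|s}$. About $\sqrt M$ trees must move by order one to change the loss, and about that many have $|\boldsymbol\pi_m|\approx\sqrt{\log M}$. They do so at $s=\sqrt{\log M}/(2\kappa)$.

## 4. Insights Derived from the Kernel with Memory

We apply the results to two discrete datasets.

### 4.1. Rank Deficiency on Tabular Data

The tic-tac-toe dataset has $958$ distinct inputs with nine three-valued features. For trees of depth at most two, counting monomials in Proposition 3.1 gives

$$
\dim V_0\le1+9\cdot2+36\cdot4=163,\qquad \dim V_1\le163+84\cdot7=751.
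$$

Both kernels are therefore singular for all $\alpha,\beta$. For almost all labels on these inputs, AAA follows its kernel forever and AAI does not.

### 4.2. Divergent Predictions under a Convergent Kernel

**Proposition 4.1.** *Let $X=\{\pm1\}^3$, let $y$ be the majority function, and train AAI stumps on uniformly chosen features. Then $y$ is regular, $\operatorname{rank}H=7$, and*

$$
t_*=\frac{\sqrt{\pi e\,M\log M}}{16\alpha^2}.
$$

*For almost every $\boldsymbol x\in\mathbb R^3$ and every $\vartheta\in(0,1)$,*

$$
\frac{\log|f_{\vartheta t_*}(\boldsymbol x)|}{\log M}\longrightarrow\frac{\vartheta^2}8\qquad\text{in probability}.
$$

The proof is in Appendix F. By Theorem 3.1, no dataset has a larger exponent. Throughout this divergence the empirical kernel converges uniformly to $\Theta$, and the training outputs converge to those of $f^{\rm NTK}$.

## 5. Conclusion

We have extended the limit theorem for axis-aligned soft trees from initialization to training, with no assumption of positive definiteness. Under AAA the NTK is a complete description. Under AAI it is the lag-zero value of a kernel with memory, which governs predictions until an explicit sharp threshold.

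## A. Proof of Proposition 3.1

For each $j\ge0$, the functions $\xi\mapsto\sigma^{(j)}(w\xi+\beta b)$ span all functions on any finite subset of $\mathbb R$. Indeed, suppose $\sum_ic_i\sigma^{(j)}(\xi_i+p)=0$ for all $p$. Differentiating and taking Fourier transforms gives $\sum_ic_ie^{\mathrm i\omega\xi_i}=0$ for $\omega\neq0$, because $\sigma'$ is Gaussian. Hence all $c_i=0$.

Consider a path with feature set $S$. At $u=0$, a nonzero $u$-derivative of its product of gates is a monomial in $\boldsymbol x$ times $\pm\prod_n\sigma^{(j_n)}(\pm p_n)$. The degree of the monomial is the order of the derivative. The nodes have separate parameters, so as $(w,b)$ varies these functions span the monomial times $\mathcal F_S$. Every monomial in the features outside $S$ occurs, and features in $S$ are absorbed by $\mathcal F_S$. By linearity in $\boldsymbol\pi$,

$$
\rho\perp V_k\iff\nabla_u^jg_\rho(a,0)=0\ \text{ for all }j\le k,\text{ all }a,\text{ and all architectures}.\tag{A.1}
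$$

Since $\rho^\top H\rho=\mathbb E|\nabla g_\rho|^2$ and $g_\rho=\boldsymbol\pi\cdot\nabla_{\boldsymbol\pi}g_\rho$, the first two assertions follow.

If $V_2=V_1$, then $V_1$ contains the constants and is closed under multiplication by coordinates. It therefore contains all polynomials and equals $\mathbb R^N$. ∎

## B. Proof of Proposition 3.2

Throughout the appendices, $C$ and $c$ are positive constants, independent of $M$, that may change from line to line. Put $R_m=1+|\boldsymbol\pi_m(0)|$ and $d_m=\theta_m-\theta_m(0)$. On $\mathcal X$, the $\theta$-derivatives of $\phi$ of order at most three are bounded by $C(1+|\boldsymbol\pi|)$.

The function $\widehat\Theta_0-\Theta$ is an average of independent centered smooth functions whose Sobolev norms have finite second moments. Sobolev embedding gives $\sup|\widehat\Theta_0-\Theta|=O_P(M^{-1/2})$.

By linearity in $\boldsymbol\pi$, the gradient of tree $m$ differs from its initial value by at most $C(R_m\min(|d_m|,1)+|d_m|)$. With $|d|^2=\sum_m|d_m|^2$, Cauchy–Schwarz gives

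$$
\sup|\widehat\Theta_t-\widehat\Theta_0|\le\frac CM\sum_m\big(R_m^2|d_m|+|d_m|^2\big)\le O_P(1)\frac{|d|}{\sqrt M}+C\frac{|d|^2}M.\tag{B.1}
$$

Gradient flow satisfies $|d|^2\le t\int_0^t|d\theta/dt|^2\le tL(0)$. This proves the first assertion.

In the two cases of the second assertion, $\operatorname{range}\widehat H_t\subseteq\operatorname{range}H$ at all times, by (A.1) under AAA. Only the projection $\tilde r$ of $r$ onto $\operatorname{range}H$ therefore enters the gradient.

Let $\lambda$ be the least positive eigenvalue of $H$. As long as $\|\widehat H_t-H\|\le\lambda/2$, we have $|\tilde r|\le|y|e^{-\lambda t/2}$ and $|d|\le C\int|\tilde r|\,dt\le C$. By (B.1) and continuity, with probability tending to one this persists forever, with kernel error $O_P(M^{-1/2})$.

Variation of constants now gives $\int_0^\infty|\tilde r(t)-e^{-tH}\tilde r(0)|\,dt=O_P(M^{-1/2})$. The prediction bound follows from $f_t(\boldsymbol x)=\int_0^t\widehat\Theta_v(\boldsymbol x,X)\tilde r(v)\,dv$. ∎

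## C. Proof of Theorem 3.1

### C.1. Basic Estimates

Put $\Lambda=\sqrt{\log M}$ and $s_*=\Lambda/(2\kappa)$. We use the time $s=t/\sqrt M\le1.05s_*$, with a dot for $d/ds$. Split $r=r_V+r_Z$, so that $r_Z(0)=z$. The flow satisfies

$$
\dot\theta_m=\nabla g_r(\theta_m),\qquad \dot r=-\sqrt M\,\widehat Hr,\qquad \sum_m|\dot\theta_m|^2=-\sqrt M\,\dot L.\tag{C.1}
$$

Thus $|r|\le|y|$. By Cauchy–Schwarz, for every $\varrho>0$,

$$
\#\{m:\max_s|d_m(s)|\ge\varrho\}\le C\Lambda\sqrt M/\varrho^2.\tag{C.2}
$$

Fix $\eta>0$. For large $M$, with probability at least $1-\eta$,

$$
\max_mR_m\le2\Lambda,\qquad \frac1M\sum_mR_m^4e^{qR_m}\le Ce^{q^2/2+Cq}\ \ (q\ge0),\qquad \sup_s\|\widehat H-H\|\le C\Lambda^{1/2}M^{-1/4}.\tag{C.3}
$$

The first bound is a union bound, and the third is Proposition 3.2. The second holds in expectation. Markov's inequality at integer $q$, with an extra factor $e^q$ for summability, and monotonicity make it hold for all $q$.

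We work on this event with $M$ large, which suffices because $\eta$ is arbitrary. All $o(1)$ terms are uniform in $m$, $s$ and $\boldsymbol x$.

Since $|\nabla_{\boldsymbol\pi}g_r|\le C$, we have $|\boldsymbol\pi_m(s)|\le C\Lambda$, with $C$ independent of $\eta$. Variation of constants in $V$ gives

$$
|r_V-e^{-tH}(y-z)|\le C\Lambda^{1/2}M^{-1/4},\qquad \int|r_V|\,ds\le M^{-1/5}.\tag{C.4}
$$

For $\rho\in Z$, (A.1) and Taylor's theorem give

$$
|g_\rho|\le C|\rho||\boldsymbol\pi|\min(|u|^2,1),\qquad
|\nabla_ag_\rho|+|\nabla_ug_\rho-Q_\rho(a)u|\le C|\rho|(1+|\boldsymbol\pi|)|u|^2.\tag{C.5}
$$

In particular,

$$
|r_Z-z|\le C\Lambda M^{-1/2}\sum_m\min(|u_m|^2,1).\tag{C.6}
$$

For $\kappa_1\in\{\kappa,1.05\kappa\}$, put $G(s)=e^{\kappa_1^2s^2/2+Cs}$. Then $G(s-v)G(v)\le G(s)$. Applying Gronwall's inequality to $p/G$ shows that, for $p\ge0$ and nondecreasing $A$,

$$
p(s)\le A(s)G(s)+C\int_0^sG(s-v)p(v)\,dv\quad\Longrightarrow\quad p(s)\le A(s)G(s)e^{Cs}.\tag{C.7}
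$$

With $\kappa_1=\kappa$ we have $|\dot\Theta^{[s]}|\le CG(s)$. Applying (C.7) to (1) and inserting the result into (2) proves the bound on $D_s$.

**Lemma C.1.** *Suppose $\kappa(r_Z)\le\kappa_1+\Lambda^{-2}$ on $[0,T]$, where $T\le1.05s_*$. Put $\psi=\sqrt M|r_V|$ and $U_m(s)=M^{-1/2}\int_0^se^{\kappa_1R_m(s-v)}\psi(v)\,dv$. On $[0,T]$,*

$$
\psi(s)\le C\sqrt Me^{-c\sqrt Ms}+C(1+\Lambda^7\mathbf 1_{s>1})e^{\kappa_1^2s^2/2+Cs},\tag{C.8}
$$

$$
\min(|d_m|,1)\le M^{o(1)}U_m,\qquad U_m(s)\le M^{-1/2+o(1)}\big(e^{\kappa_1R_ms}+e^{\kappa_1^2s^2/2}\big).\tag{C.9}
$$

*Proof.* Let $p(s)=\sqrt M\max_{v\le s}|\widehat H(v)r_Z(v)|$. The compression of $\widehat H$ to $V$ is bounded below by a positive constant, so (C.1) gives

$$
\psi(s)\le C\sqrt Me^{-c\sqrt Ms}+Cp(s).\tag{C.10}
$$

Call a tree *tame* until $|u_m|$ first reaches $\Lambda^{-2}$. Let $s_1$ be the first time at which some tree ceases to be tame. By (C.5),

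$$
|\dot a_m|\le C\Lambda(|u_m|^2+|r_V|).\tag{C.11}
$$

Together with (C.4), this shows that a tame tree has $|d_m|=o(1)$, and hence $|\boldsymbol\pi_m|\le R_m$. For such a tree, (C.5) gives

$$
\frac{d}{ds}|u_m|\le(\kappa_1R_m+C/\Lambda)|u_m|+CR_m|r_V|.
$$

Since $s\le C\Lambda$, it follows that $|u_m|\le CR_mU_m$.

Now use $\sqrt M\widehat Hr_Z=M^{-1/2}\sum_m\nabla\phi(X;\theta_m)\nabla g_{r_Z}(\theta_m)$. A tame summand is at most $CR_m^3U_m$. Any other summand is at most $C\Lambda^2$, and by (C.2) there are at most $C\Lambda^5\sqrt M$ of those. Thus (C.3) and (C.10) give

$$
p(s)\le CG(s)+C\int_0^sG(s-v)p(v)\,dv+C\Lambda^7\mathbf 1_{s\ge s_1}.
$$

Taking the running maximum is legitimate because the right side is nondecreasing. By (C.7), we obtain (C.8) with $\mathbf 1_{s\ge s_1}$ as the indicator.

Before time $\min(s_1,1)$, this bound gives $|u_m|\le M^{-1/2+o(1)}$ for all $m$. Hence no tree ceases to be tame by time $1$, and (C.8) follows.

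For a tame tree, the first bound in (C.9) follows from $|u_m|\le CR_mU_m$ and (C.11). For any other tree, $CR_mU_m\ge\Lambda^{-2}$ because $U_m$ is nondecreasing.

For the second bound, insert (C.8) into the definition of $U_m$. The exponent $\kappa_1R_m(s-v)+\kappa_1^2v^2/2$ is convex in $v$, so it is largest at an endpoint. Finally, $e^{Cs}=M^{o(1)}$. ∎

### C.2. Training Outputs

Take $\kappa_1=\kappa$ and $s\le(1-\varepsilon)s_*$. While the hypothesis of Lemma C.1 holds, (C.3), (C.6) and (C.9) give

$$
|r_Z-z|\le M^{-1/2+o(1)}e^{2\kappa^2s^2}\le M^{-1/2+(1-\varepsilon)^2/2+o(1)}\le M^{-c}.
$$

By continuity, the hypothesis holds on the whole interval. With (C.4), this proves the bound on the training outputs.

### C.3. Test Outputs

Put $E(s)=e^{\kappa^2s^2/2}\le M^{1/8}$. Let $\bar Q_m$ be the full Hessian of $g_z$ at $\theta_m(0)$. By (A.1), it is $Q_z(a_m(0))$ padded with zeros. Define

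$$
d_m^{\rm lin}(s)=\int_0^se^{(s-v)\bar Q_m}\nabla g_{r_V(v)}(\theta_m(0))\,dv,
$$

$$
\mathrm{err}_m=\big|\phi(\boldsymbol x;\theta_m)-\phi(\boldsymbol x;\theta_m(0))-\nabla\phi(\boldsymbol x;\theta_m(0))\cdot d_m^{\rm lin}\big|.
$$

We have $|d_m^{\rm lin}|\le C\Lambda U_m$, and the output of tree $m$ changes by at most $C\Lambda\min(|d_m|,1)$. Thus $\mathrm{err}_m\le M^{o(1)}U_m$ for every tree.

Let $q=0.6\Lambda$. If $R_m\le q$, then (C.9) gives $|d_m|\le M^{o(1)}U_m\le M^{-1/5+o(1)}$. Expanding (C.1),

$$
\big|\dot d_m-\bar Q_md_m-\nabla g_{r_V}(\theta_m(0))\big|\le C\Lambda|d_m|\big(|d_m|+|r_Z-z|+|r_V|\big)\le M^{-c}(U_m+|r_V|).
$$

Since $e^{\kappa R_m(s-v)}U_m(v)\le U_m(s)$, variation of constants and Taylor's theorem give $\mathrm{err}_m\le M^{-c}U_m$ for these trees.

For the other trees, use $\kappa s\le\Lambda/2$ and (C.3):

$$
\frac1M\sum_{R_m>q}e^{\kappa sR_m}\le M^{o(1)}e^{q^2/2-(q-\kappa s)q}=M^{o(1)}E(s)e^{-(q-\kappa s)^2/2}\le M^{-c}E(s).
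$$

Summing over all trees with (C.9) yields

$$
f_t(\boldsymbol x)=\int_0^s\widehat\Theta^{[s-v]}(\boldsymbol x,X)\sqrt M\,r_V(v)\,dv+O(M^{-c}E(s)),\tag{C.12}
$$

where $\widehat\Theta^{[s]}$ is the sample average, over the initial trees, corresponding to $\Theta^{[s]}$.

Sobolev embedding on $[j,j+1]\times\mathcal X$ bounds the mean square of the uniform sampling error by $CM^{-1}e^{2\kappa^2j^2+Cj}$. Take a union bound over the integers $j\le s_*$. With probability tending to one, the sampling error at every lag $s\le s_*$ is at most $M^{-1/2+o(1)}E(s)^2\le M^{-1/3}E(s)$. Also, (C.8) gives $\int_0^sE(s-v)\psi(v)\,dv\le M^{o(1)}E(s)$. We may therefore remove the hat in (C.12).

Set $\nu_M(s)=\sqrt M\int_0^sr_V\,dv+H^+e^{-tH}y$. The norm of the second term has integral $O(M^{-1/2})$ over $s$. Integration by parts therefore gives

$$
f_t(\boldsymbol x)+\Theta(\boldsymbol x,X)H^+e^{-tH}y=\Theta(\boldsymbol x,X)\nu_M(s)+\int_0^s\dot\Theta^{[s-v]}(\boldsymbol x,X)\nu_M(v)\,dv+O(M^{-c}E(s)).
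$$

On the training inputs, the left side is $y-z+O(M^{-c})$ by Section C.2. Subtracting (1) and applying (C.7) gives $|\nu_M-\nu|\le M^{-c}E(s)$. Substituting $\nu$ for $\nu_M$ and using $\nu(0)=H^+y$ completes the proof. ∎

## D. Proof of Theorem 3.2

We keep the notation of Section C.1 and use a standard exponential dichotomy estimate (cf. Coppel, 1978).

**Lemma D.1.** *Let $B$ be symmetric with no eigenvalue in $(\lambda-\chi,\lambda+\chi)$, where $\chi>0$. Suppose $u(0)=0$ and $\dot u=Bu+\mathbf e+h$ on $[0,T]$, with $|\mathbf e|\le\chi|u|/4$. Then*

$$
W:=\max_{s\le T}e^{-\lambda s}|u(s)|\le2e^{-\lambda T}|u(T)|+2\int_0^Te^{-\lambda s}|h|\,ds.
$$

*Proof.* Solve forward from $0$ on the spectral subspace below $\lambda$, and backward from $T$ on the one above it. This gives

$$
e^{-\lambda s}|u(s)|\le e^{-\lambda T}|u(T)|+\int_0^Te^{-\chi|s-v|}e^{-\lambda v}(|\mathbf e|+|h|)\,dv.
$$

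The term containing $\mathbf e$ is at most $W/2$. ∎

The loss is nonincreasing, so we may assume $\varepsilon\le0.05$. For tree $m$, write $\dot u_m=B_mu_m+\mathbf e_m+h_m$, with $B_m=Q_z(a_m(0))$ and $h_m=\nabla_ug_{r_V}(\theta_m)$. By (C.5),

$$
|\mathbf e_m|\le C_0\Lambda(|r_Z-z|+|d_m|)|u_m|,\qquad |h_m|\le C\Lambda|r_V|,\tag{D.1}
$$

where $C_0$ is independent of $\eta$ and $\varepsilon$.

**Step 1: growth persists.** Let $\gamma=\kappa/20$. By the pigeonhole principle, there is a constant $\chi_0>0$ such that each $B_m$ admits a number $\lambda_m\in[\gamma\Lambda,2\gamma\Lambda]$ at distance at least $\chi_0\Lambda$ from its spectrum.

Fix $\delta\in(0,1)$ so small that $2C_0\delta\le\chi_0/4$, and that $\kappa(\rho)\le1.05\kappa$ whenever $|\rho-z|\le\delta$. Let $s_\delta$ be the first time at which $|r_Z-z|=\delta$, and put $I=[0,\min(s_\delta,(1+\varepsilon)s_*)]$. Section C.2 gives $s_\delta>1$. We say that a tree *leaves* when $|d_m|$ first reaches $\delta$.

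On $I$, (C.8) gives

$$
C\Lambda\int_I|r_V|\,ds\le M^{-1/2+1.05^4/8+o(1)}\le M^{-1/3}.
$$

We also have $e^{\lambda_ms}\le M^{0.0525}$. Put $\omega=M^{-0.28}$. If tree $m$ has not left before $T\in I$, Lemma D.1 gives

$$
|u_m(s)|\le2e^{-\gamma\Lambda(T-s)}|u_m(T)|+\omega\qquad(s\le T).\tag{D.2}
$$

**Step 2: moving the residual lowers the loss.** Under the same condition, (C.11) and (D.2) give $|a_m(T)-a_m(0)|\le C|u_m(T)|^2+o(1)$. Hence $|u_m|$ is bounded below by a positive constant at the moment the tree leaves. By (C.9), $|d_m|\le\omega$ on $[0,1]$.

Let $\Delta=(\log4)/(\gamma\Lambda)$ and $T\ge1$. If $T-\Delta\ge1$, then (D.2) gives $|u_m(T)|\le2|u_m(T)-u_m(T-\Delta)|+2\omega$. Otherwise, $|u_m(T)|\le|u_m(T)-u_m(1)|+\omega$. In both cases, Cauchy–Schwarz gives

$$
\min(|u_m(T)|^2,1)\le\frac C\Lambda\int_1^T|\dot\theta_m|^2\,ds+C\omega^2.
$$

Applying this at the leaving time shows that, with a larger $C$, it also holds for trees that have already left. Summing and using (C.1) and (C.6),

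$$
|r_Z(T)-z|\le C_1\big(L|_{s=1}-L|_{s=T}\big)+o(1)\qquad(T\in I,\ T\ge1).
$$

Here $C_1$ is independent of $\eta$ and $\varepsilon$, and $L|_{s=1}=|z|^2/2+o(1)$. The first assertion therefore follows with $\delta_0=\delta/(2C_1)$, once we show $s_\delta\le(1+\varepsilon)s_*$.

**Step 3: many trees grow.** Fix $\varepsilon'\in(0,0.01)$. We claim that, with probability tending to one, at least $M^{1/2+\varepsilon'/3}$ trees reach $|u_m|\ge M^{-3\varepsilon'}$ by time $s_*$, before leaving.

By regularity, there are an architecture and a number $\chi_1\in(0,\varepsilon'\kappa]$ for which the following hold together with positive probability:

- The top eigenvalue $\mu$ of $Q_z(a)$ is at least $(1-\varepsilon')\kappa|\boldsymbol\pi|$.
- Every smaller eigenvalue is at most $\mu-2\chi_1|\boldsymbol\pi|$.
- The top eigenprojection $P$ satisfies $|P\nabla_ug_{H^+y}(a,0)|\ge\chi_1|\boldsymbol\pi|$.

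These conditions are invariant under positive scaling of $\boldsymbol\pi$. Given the architecture, they are therefore independent of $|\boldsymbol\pi|$. Require in addition that $|\boldsymbol\pi|/\Lambda\in[1-2\varepsilon',1-\varepsilon']$. The number of qualifying trees is binomial with mean at least $cM^{1-(1-\varepsilon')^2/2}$, so it exceeds $M^{1/2+\varepsilon'/3}$ with probability tending to one.

Fix such a tree and put $\lambda=\mu-\chi_1|\boldsymbol\pi_m(0)|\ge(1-4\varepsilon')\kappa\Lambda$. Let $T$ be the earlier of $(1-\varepsilon')s_*$ and the time at which the tree ceases to be tame. Then $T>1$. On $[0,T]$ we have $|d_m|=o(1)$, so Section C.2 and (D.1) give $|\mathbf e_m|=o(\Lambda)|u_m|$.

Put $s_0=M^{-1/2}\log M$. We use (C.4), and (C.8) with $\kappa_1=\kappa$. Since $\kappa^2s/2\le\kappa\Lambda/4<\lambda/2$, they give

$$
\sqrt M\int_0^{s_0}r_V\,ds=H^+y+o(1),\qquad \int_0^{s_0}\psi\,ds\le C,\qquad \int_{s_0}^Te^{-\lambda s}\psi\,ds=o(1).
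$$

Consequently $\int_0^Te^{-\lambda s}|h_m|\,ds\le C\Lambda M^{-1/2}$, and

$$
\int_0^Te^{-\mu s}Ph_m\,ds=M^{-1/2}\big(P\nabla_ug_{H^+y}(\theta_m(0))+o(\Lambda)\big).
$$

The last vector has norm at least $c\Lambda M^{-1/2}$. Now consider the identity

$$
e^{-\mu T}Pu_m(T)=\int_0^Te^{-\mu s}P(\mathbf e_m+h_m)\,ds.
$$

Because $\mu-\lambda\ge c\Lambda$, the term containing $\mathbf e_m$ is $o(1)W$. Lemma D.1 gives $W\le2e^{-\lambda T}|u_m(T)|+C\Lambda M^{-1/2}$. Hence

$$
c\Lambda M^{-1/2}\le(1+o(1))e^{-\lambda T}|u_m(T)|+o(\Lambda M^{-1/2}),
$$

and so $|u_m(T)|\ge M^{-1/2}e^{\lambda T}$. If $T=(1-\varepsilon')s_*$, this is at least $M^{-5\varepsilon'/2}$. Otherwise $|u_m(T)|=\Lambda^{-2}$. The claim follows in both cases.

**Step 4: conclusion.** Suppose $s_\delta>(1+\varepsilon)s_*$, and take $\varepsilon'=\varepsilon/200$. If a tree from Step 3 had not left by time $(1+\varepsilon)s_*$, then (D.2) would give

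$$
M^{-3\varepsilon'}\le2e^{-\gamma\Lambda\varepsilon s_*}+\omega=2M^{-\varepsilon/40}+\omega,
$$

which is false for large $M$. Thus at least $M^{1/2+\varepsilon'/3}$ trees leave, contradicting (C.2). This proves the first assertion.

If $\dim Z=1$, write $r_Z=\zeta(s)z$. Section C.2 and monotonicity of the loss give $\zeta\le1+o(1)$. Fix $\delta'\in(0,1)$, and suppose $\zeta>\delta'$ on $[0,(1+\varepsilon)s_*]$. Lemma C.1 then applies on this interval with $\kappa_1=1.05\kappa$.

In the clock $\tilde s=\int_0^s\zeta\,dv$, we have $du_m/d\tilde s=\nabla_ug_z(\theta_m)+h_m/\zeta$. The term $|r_Z-z|$ disappears from (D.1), and the integral of the forcing is unchanged. Step 1 therefore gives (D.2) with $\gamma\delta'$ in place of $\gamma$. Step 3 concerns only times before $(1-\varepsilon')s_*$ and is unaffected.

Taking $\varepsilon'=\delta'\varepsilon/200$ produces the same contradiction. So $\zeta$ reaches $\delta'$ at some time in $(1,(1+\varepsilon)s_*]$. By (C.4), the loss is then at most $\delta'^2|z|^2/2+o(1)$. Since $\delta'$ is arbitrary, the second assertion follows. ∎

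## E. Proof of Proposition 3.3

We use two classical facts.

- Let $\mathbb K\supset\mathbb C$ be a field of meromorphic functions closed under differentiation. If finitely many meromorphic functions with derivatives in $\mathbb K$ are algebraically dependent over $\mathbb K$, then a nontrivial constant linear combination of them lies in $\mathbb K$ (Ostrowski, 1946).
- A Gaussian has no elementary antiderivative (Liouville; see Rosenlicht, 1972).

**Lemma E.1.** *Let $p_j=w\xi_j+\beta b$ for finitely many distinct reals $\xi_j$. Suppose a polynomial in the quantities $\sigma(p_j),\sigma'(p_j),\sigma''(p_j)$ vanishes for all $(w,b)$. For any real $\varrho$, it still vanishes when $\sigma',\sigma''$ are replaced by $\varrho\sigma',\varrho^2\sigma''$.*

*Proof.* Fix $w\ne0$. Let $\mathbb K$ be generated over $\mathbb C$ by $b$ and the functions $e^{q(b)}$, where $q$ ranges over real polynomials with $q(0)=0$. These exponentials are linearly independent over $\mathbb C[b]$, as their growth rates show. Thus $e^q\mapsto e^{q'(0)}e^q$ defines an automorphism of $\mathbb K$ that fixes $\mathbb C[b]$ and commutes with differentiation. It multiplies the Gaussians $\sigma'(p_j)$ by distinct constants.

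Suppose a nontrivial combination of these Gaussians had an antiderivative in $\mathbb K$. Applying powers of the automorphism and inverting a Vandermonde matrix would give an elementary antiderivative of a single Gaussian, which is impossible. By Ostrowski's theorem, the $\sigma(p_j)$ are algebraically independent over $\mathbb K$. Comparing coefficients, it suffices to treat polynomials in the $\sigma'(p_j)$ and $\sigma''(p_j)$ alone.

We have $\sigma''(p)=-2\alpha^2p\,\sigma'(p)$. A monomial with $k$ factors $\sigma'$ and $l$ factors $\sigma''$ is thus a homogeneous polynomial of degree $l$ in $(w,b)$ times the exponential of a quadratic form. The coefficient of $b^2$ in that form is $-\alpha^2\beta^2(k+l)$.

Exponentials of distinct quadratic forms are linearly independent over polynomials, as one sees on a generic line through the origin. So the terms with given $(k,l)$ sum to zero separately. The substitution multiplies that sum by $\varrho^{k+2l}$. ∎

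Fix $z$ and an architecture with $\mathcal N$ nodes. Write $Q=Q_z(a)$ and $J=\nabla_u\phi(X;a,0)$.

**Lemma E.2.** *For almost every $a$, no eigenvector of $Q$ with nonzero eigenvalue lies in $\ker J$.*

*Proof.* Let $\mathcal U_n$ be the span of the inputs with coordinate $k_n$ deleted. The range of $Q$ lies in $\mathcal U=\bigoplus_n\mathcal U_n$, so we restrict to $\mathcal U$. For almost every $a$, all the derivatives $\partial\phi(\boldsymbol x_i)/\partial p_n$ are nonzero, since they are nonzero linear forms in $\boldsymbol\pi$. Fix such an $a$. Then $J$ is injective on each $\mathcal U_n$.

Let $\mathcal V$ be the algebraic set of $\tau\in\mathbb C^{\mathcal N}$ for which some complex unit vector $v=(v_n)$ satisfies $Jv=0$ and $(Qv)_n=\tau_nv_n$ for all $n$. We claim that $\mathcal V$ contains no hypersurface.

Otherwise it contains the zero set of a polynomial that depends on, say, $\tau_1$. That zero set has points at which all other coordinates are arbitrarily large in modulus. Along such points, $v_n\to0$ for $n\ne1$. A limit of the vectors $v$ is then a unit vector in $\ker J$ supported on the first block, which is impossible.

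Hence $\mathcal V$ is empty or has codimension at least two, and the cone over it lies in a proper algebraic set. For $\varrho\in\mathbb R^{\mathcal N}$, put $\Gamma=\bigoplus_n\varrho_nI$. If all $\varrho_n\neq0$, an eigenvector of $\Gamma Q\Gamma$ in $\ker J\Gamma$ with eigenvalue $\lambda\ne0$ gives $(\lambda\varrho_n^{-2})_n\in\mathcal V$. The conclusion therefore holds for the pair $(\Gamma Q\Gamma,J\Gamma)$ for almost every $(a,\varrho)$.

It remains to remove $\Gamma$, which we do with the observability rank test of linear systems theory. Let $O$ stack the matrices $JQ^j$ for $0\le j<\dim\mathcal U$, and let $O'$ stack $O$ and $Q$. The kernel of $O$ is spanned by the eigenvectors of $Q$ that lie in $\ker J$. So the conclusion is equivalent to $\operatorname{rank}O=\operatorname{rank}O'$.

The function $\phi$ is affine in each $\sigma(p_n)$. Passing to $(\Gamma Q\Gamma,J\Gamma)$ is therefore exactly the substitution of Lemma E.1, made at each node in turn. Thus a minor of $O$ or $O'$ vanishes identically in $(a,\varrho)$ if and only if it vanishes identically in $a$ at $\Gamma=I$. The minors are analytic, so the almost-everywhere ranks are the same in the two settings. ∎

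Now fix $z$ with $\kappa(z)>0$. For almost every $a$ with $\lambda_{\max}(Q)>0$, a top eigenvector $v$ satisfies $Jv\in V\setminus\{0\}$. Its inner product with $\nabla_ug_{H^+y}$ equals $(H^+Jv)\cdot(y-z)$, which vanishes only when $y-z$ lies in a hyperplane of $V$.

By Fubini's theorem, for almost every $y-z\in V$, the second regularity condition holds at almost every such $a$. The first condition has positive probability, by continuity and the definition of $\kappa$. Since $\kappa(z)>0$ for almost every $z$, a second application of Fubini's theorem finishes the proof. ∎

## F. Proof of Proposition 4.1

**The threshold.** Here $V$ consists of the polynomials of degree at most two on the cube, so $\dim V=7$. The majority function is $y=\bar y+z$, with $\bar y=(x_1+x_2+x_3)/2$ and $z=-x_1x_2x_3/2$. For a stump with $\Delta=\pi_1-\pi_2$,

$$
Q_z=\Delta\,h(w,b)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad h(w,b)=2\big[\sigma''(\beta b-w)-\sigma''(\beta b+w)\big].
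$$

The maximum of $|\sigma''|$ is $\sqrt2\alpha^2/\sqrt{\pi e}$, attained at $\pm p_0$ with $p_0=1/(\sqrt2\alpha)$. Thus $|h|$ is maximal exactly at $(w,b)=(\pm p_0,0)$, and it stays bounded away from its maximum outside any neighborhood of these points. We get $\kappa=\sqrt2\max|h|=8\alpha^2/\sqrt{\pi e}$.

By symmetry under sign changes and permutations, $H\bar y=k_0\bar y$ for some $k_0>0$. The vector $\nabla_ug_{H^+y}$ is then a nonzero multiple of $(1,1)$ whenever $\Delta\ne0$. This is a top eigenvector when $\Delta h>0$, so $y$ is regular.

**Reduction to a scalar equation.** Define the even function of $\xi$

$$
I_s(\xi)=\mathbb E\Big[\Delta^2\sigma'(w\xi+\beta b)\big(\sigma'(\beta b+w)+\sigma'(\beta b-w)\big)\big(\cosh(s\Delta h)-1\big)\Big].
$$

The terms that are odd in $\Delta$ have mean zero. Summing over the cube gives

$$
n_{\boldsymbol x}(s):=(\Theta^{[s]}-\Theta)(\boldsymbol x,X)\bar y=\frac23\sum_kI_s(x_k)\sum_{j\ne k}x_j.
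$$

On the cube this equals $n(s)\bar y$, where $n(s)=\frac83I_s(1)$ is increasing and $n(0)=0$.

We have $\mathbb E_\Delta[\Delta^2\cosh(s\Delta h)]=(2+4s^2h^2)e^{s^2h^2}$. As $s\to\infty$, the integral therefore concentrates at the maximizers of $|h|$, and

$$
\log n(s)\sim\frac{\kappa^2s^2}2,\qquad \frac{n_{\boldsymbol x}(s)}{n(s)}\to\Phi(\boldsymbol x):=\frac14\sum_ke^{(1-x_k^2)/2}\sum_{j\ne k}x_j.
$$

Near $s=0$ we have $n_{\boldsymbol x}=O(s^2)$ and $n\ge cs^2$. Hence $|n_{\boldsymbol x}|\le Cn$ for all $s$.

The solution of (1) has the form $\nu(s)=\gamma(s)\bar y$, with $\gamma(0)=1/k_0$. Writing $*$ for convolution on $[0,s]$ and integrating by parts,

$$
k_0(\gamma-\gamma(0))+n/k_0+n*\gamma'=0,\tag{F.1}
$$

$$
D_s(\boldsymbol x)=k_0f_\infty^{\rm NTK}(\boldsymbol x)(\gamma-\gamma(0))+n_{\boldsymbol x}/k_0+n_{\boldsymbol x}*\gamma'.\tag{F.2}
$$

**The convolution terms are negligible.** The function $K=k_0+n=\bar y^\top\Theta^{[s]}(X,X)\bar y/|\bar y|^2$ is a positive mixture of exponentials, so it is log-convex. Hence $(\log K)'(s)\sim\kappa^2s$ and $n'(v)\le Ce^{0.6\kappa^2v^2}$. For large $s$ and $v\le s/2$,

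$$
K(s-v)/K(s)\le e^{-0.45\kappa^2sv}\le e^{-0.9\kappa^2v^2}.
$$

Integration by parts and dominated convergence now give

$$
(n'*n)(s)=2\int_0^{s/2}n'(v)n(s-v)\,dv-n(s/2)^2=o(n(s)).
$$

Let $p=n*|\gamma'|$. Differentiating (F.1) gives $|\gamma'|\le Cn'+Cn'*|\gamma'|$, so $p\le Cn'*(n+p)$. The ratio $p/n$ is bounded on bounded intervals because $n$ is increasing. For large $s$, the last inequality gives

$$
p(s)/n(s)\le o(1)\Big(1+\sup_{0<v\le s}p(v)/n(v)\Big).
$$

Thus $p/n$ is bounded, and then tends to zero. Equations (F.1) and (F.2) yield

$$
D_s(\boldsymbol x)=\frac{n(s)}{k_0}\big(\Phi(\boldsymbol x)-f_\infty^{\rm NTK}(\boldsymbol x)+o(1)\big).
$$

**The leading coefficient is nonzero.** Take $\boldsymbol x=(\xi,\xi,\xi)$ with $\xi\to\infty$. Then $\Phi(\boldsymbol x)\to0$. By Theorem 2.1, $k_0f_\infty^{\rm NTK}(\boldsymbol x)=\Theta(\boldsymbol x,X)\bar y$ has three parts:

- The leaf terms tend to $\frac4\pi\arcsin\big(\alpha/\sqrt{\alpha^2(1+\beta^2)+1/2}\big)>0$.
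- The terms containing $(\boldsymbol x\cdot\boldsymbol x_i)\bar y_i=2\xi\bar y_i^2$ are nonnegative.
- The terms containing $\beta^2\dot{\mathcal T}_k$ tend to zero.

So the real-analytic function $\Phi-f_\infty^{\rm NTK}$ is not identically zero, and it is nonzero almost everywhere.

At such a point, $s=\vartheta s_*$ gives $|D_s(\boldsymbol x)|=M^{\vartheta^2/8+o(1)}$. In Theorem 3.1, applied with a ball containing $\boldsymbol x$, the error is at most $M^{\vartheta^2/8-c}$ and $f_t^{\rm NTK}(\boldsymbol x)$ is bounded. The proposition follows. ∎

## G. Limitations

The data, the architectures and $\alpha,\beta$ are fixed as $M$ grows. We treat only gradient flow on the squared loss with the scaled error function. The upper bound $M^{\vartheta^2/8+o(1)}$ on test predictions is general, but we prove the matching lower bound only for the example in Proposition 4.1.

After $t_*$, our results control the loss and, up to times $o(M)$, the kernel. They do not control test predictions. When $H$ has corank greater than one, we prove a fixed drop in the loss and leave open whether it tends to zero.
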